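\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{Exact residuals in generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Corrected residuals in generalized linear models follow the distribution of the true residuals up to a small remainder. We determine when the remainder can be removed altogether. For normal, gamma, inverse Gaussian and other continuous Tweedie models with known precision, continuous covariates and link $\mu^\lambda$, we give a necessary and sufficient condition for the existence of consistent randomized residuals with exactly the right distribution. It is $1/\lambda\in\mathbb{Z}$ for normal models, $|\lambda|\le4$ for gamma models and $|\lambda|<8$ for inverse Gaussian models, with $\lambda=0$ denoting the log link. Under this condition we construct exact residuals with error of order $n^{-1/2}$, and exact versions of score and goodness-of-fit tests with no loss of asymptotic power. In the normal model with log link, every exact residual is independent of the data.
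\end{abstract}

\section{Introduction}

Residuals stand in for errors that cannot be observed, and most model checks treat them as if they had the distribution of those errors. They do not, because they are computed from estimated parameters. A long line of work has reduced the discrepancy by asymptotic corrections. Behind that work lies the question of whether the discrepancy can be removed.

We study this question in generalized linear models (GLMs). The responses $Y_1,\ldots,Y_n$ are independent with densities
\begin{equation}\label{edm}
\exp[\phi\{y\theta_i-b(\theta_i)\}+c(y,\phi)],
\end{equation}
means $\mu_i$ and variances $\mu_i^\xi/\phi$, and the precision $\phi$ is known. We allow $\xi=0$ (normal), $\xi=2$ (gamma) and every $\xi>2$, where $\xi=3$ is the inverse Gaussian family (J{\o}rgensen, 1987). The link is $\mu_i^\lambda=x_i^T\beta$, with $\lambda=0$ standing for $\log\mu_i=x_i^T\beta$. Here $x_i=(1,z_i^T)^T\in\R^p$ with $p\ge2$ fixed, and the $z_i$ are independent draws from a density with bounded support. Given the covariates, $\beta$ is \emph{admissible} if $\lambda=0$ or if $x_i^T\beta>0$ for all $i$. We fix a compact set $\B$ of parameters; when $\lambda\ne0$ we require $x^T\beta>0$ for all $\beta\in\B$ and all $x$ in the support.

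We put the true residual on the uniform scale, $U_i=F(Y_i;\mu_i)$, where $F$ is the distribution function of (\ref{edm}) (Dunn and Smyth, 1996). In normal and gamma models $U_i$ is a fixed increasing function of the true Pearson residual $\varepsilon_i=(Y_i-\mu_i)/\mu_i^{\xi/2}$. An \emph{exact residual} is a statistic $U_i^*$, which may use auxiliary random numbers, whose distribution given the covariates is uniform on $[0,1]$ for every admissible $\beta$. Pure noise is exact, so the problem is to find an exact residual that is close to $U_i$.

Cox and Snell (1968) expanded the first two moments of general residuals, and Loynes (1969) corrected their distribution to order $n^{-1}$. For Pearson residuals in GLMs, Cordeiro (2004) adjusted the mean and variance, and Cordeiro and Simas (2008) derived an explicit correction that matches the distribution of $\varepsilon_i$ to order $n^{-1}$. Rocha and Simas (2016) treated exponential family nonlinear models. Barber and Janson (2022) obtained approximately valid tests in general parametric models by conditioning on an approximately sufficient statistic.

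Exact constructions for residuals rest on invariance (Theil, 1965; Peterlin, 2026) or on sufficiency (O'Reilly and Quesenberry, 1973). Neither is available for, say, a gamma model with linear link or an inverse Gaussian model with log link. The work closest to ours in method concerns similar tests in curved exponential families. Wijsman (1958) built such tests from the differential operators attached to polynomial relations among the canonical parameters, and Linnik (1968) described them through ideals of holomorphic functions. In the opposite direction, Messig and Strawderman (1993) showed that the sufficient statistic of a noncanonical binary regression can be complete. These results do not say whether an exact residual can approach the true one.

Our main goal is to settle that question for the models above. Call the pair $(\xi,\lambda)$ \emph{regular} if
\begin{equation}\label{regular}
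\xi=0,\ 1/\lambda\in\mathbb{Z};\qquad\text{or}\qquad \xi=2,\ |\lambda|\le4;\qquad\text{or}\qquad \xi>2,\ |\lambda|<4(\xi-1).
\end{equation}
The normal model with log link is not regular.

\begin{theorem}\label{main}
{\rm(i)} If $(\xi,\lambda)$ is regular, there are exact residuals for every $n$ such that $U_i^*-U_i={\cal O}_p(n^{-1/2})$, uniformly in $i$ and in $\beta\in\B$.

{\rm(ii)} If $(\xi,\lambda)$ is not regular, then for almost all covariates, every $n$ and every admissible $\beta$, every exact residual satisfies $E_\beta|U_i^*-U_i|\ge c$. The constant $c>0$ depends only on $\xi,\lambda,\phi$ and $\mu_i$.

{\rm(iii)} If $\xi=0$ and $\lambda$ is zero or irrational, then for almost all covariates the response vector is boundedly complete. Every exact residual is then independent of the responses, and every test of constant size $\alpha$ has critical function $\alpha$ almost everywhere.
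\end{theorem}

As in Loynes (1969), exactness refers to the distribution of each residual. Statistics that combine all the residuals are covered by Theorem \ref{tests} below, which makes them exact in every regular model. Both constructions use the leave-one-out argument of Stein (1972). We use it to produce functions with mean exactly zero, and then use these functions as conditional densities.

In Section 2 we give two identities for expectations, from which the exact residuals are built in Section 3. Section 4 contains the impossibility results. We construct exact tests in Section 5, list the consequences for common models in Section 6 and conclude in Section 7. The first identity is proved in the Appendix.

\section{Two identities for expectations}

In the normal case replace $Y$ by $-Y$, which only changes $U_i$ into $1-U_i$. Each density (\ref{edm}) then has the form
$$p_s(y)=\nu(y)e^{-sy}/\Lambda(s),\qquad s={\rm const}\cdot\mu^{1-\xi}>0 .$$
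Here $\nu(y)=e^{-\phi y^2/2}$ on $\R$ for $\xi=0$, and $\nu(y)=y^{\phi-1}$ on $(0,\infty)$ for $\xi=2$. For $\xi>2$, $\nu$ is a one-sided stable density of index $(\xi-2)/(\xi-1)<1$. In the last two cases $\nu$ is smooth and positive on $(0,\infty)$, and
\begin{equation}\label{tail}
\nu(y)\ge cy^{-2}\qquad(y\ge1).
\end{equation}
We write $\hat g(s)=\int e^{-sy}g(y)\,dy$ and $\|g\|_1=\int|g(y)|\,dy$. The letters $c$ and $C$ denote positive constants.

Let $\kappa=\lambda/(1-\xi)$. Put $\ell(s)=s^\kappa$ if $\lambda\ne0$ and $\ell(s)=\log s$ if $\lambda=0$. After rescaling $\beta$, and shifting the intercept when $\lambda=0$, the model is $\ell(s_i)=x_i^T\beta$.

In Sections 2, 3 and 5 the pair $(\xi,\lambda)$ is regular, and we adopt one further convention. For a normal model with $\lambda=\pm1/K$ we have $s^{\pm1}=(x^T\beta)^K$. We then redefine $\kappa=\pm1$ and $\ell(s)=s^{\pm1}$, and let $\tilde x$ be the vector of monomials in $z$ of degree at most $K$. For the other families let $\tilde x=x$. In every case $\ell(s)$ is a linear function of $\tilde x\in\R^q$.

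Finally, index the family by $\gamma=s^\omega$. For the log link take $\omega=k_0=1$. Otherwise take $\omega=k_0|\kappa|$, where $k_0$ is the least positive integer making $\omega\ge1$. By (\ref{regular}), $1\le\omega\le4$. Normal models have $\omega=1$, and $\omega=4$ occurs only for gamma models. We write $E_\gamma$ and $F_\gamma$ for the expectation and the distribution function of one response.

The first identity factors the mean of a function that is centred at a wrong parameter value $t$.

\begin{lemma}\label{stein}
Let $\Y$ be a compact interval in the open sample space, let $I\subset(0,\infty)$ be a compact interval and let $\delta>0$. There are linear integral operators $W_t$ and $N_t$, $t\in I$, acting on bounded functions $\psi$ that vanish outside $\Y$, such that
$$\|W_t\psi\|_\infty\le C\|\psi\|_1,\quad \|(W_t-W_{t'})\psi\|_\infty\le C|t-t'|\,\|\psi\|_1,\quad \|N_t\psi\|_\infty\le\delta\|\psi\|_1 ,$$
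and such that $E_t\psi=0$ implies
\begin{equation}\label{id1}
E_\gamma(\psi+N_t\psi)=(\gamma-t)\,E_\gamma(W_t\psi)\qquad\text{for all }\gamma>0.
\end{equation}
One may take $N_t=0$ unless $\omega=4$.
\end{lemma}

The second identity, in the spirit of Wijsman (1958), expresses the parameter $\gamma(x)$ at a covariate value $x$ through other observations. A \emph{group} consists of $k_0$ disjoint sets of $q$ observations such that the vectors $\tilde x_l$ in each set form a basis of $\R^q$.

\begin{lemma}\label{ratio}
For each $x$ and each group there are bounded functions $A$ and $B$ of the responses in the group such that
\begin{equation}\label{id2}
E_\beta B=\gamma(x)\,E_\beta A
\end{equation}
for every $\beta$ that is admissible for $x$ and the group. If the basis matrices have inverses of norm at most $C_1$, then $|A|,|B|\le C_0$ and $E_\beta A\ge c_0>0$ for $\beta\in\B$. The constants do not depend on $x$ or on the group.
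\end{lemma}

\begin{proof}
Fix a smooth $g_0\ge0$, not identically zero, supported in $(1,2)$. Suppose first that $\xi\ge2$. For real $m\ge1$ take an integer $N\ge m+1$ and set
$$g_m(y)=\frac1{\Gamma(N-m)}\int_0^y(y-y')^{N-m-1}g_0^{(N)}(y')\,dy'.$$
Then $g_m$ vanishes on $(0,1]$ and $\hat g_m(s)=s^m\hat g_0(s)$. For $y\ge3$, integration by parts gives $g_m(y)=\Gamma(-m)^{-1}\int(y-y')^{-m-1}g_0(y')\,dy'={\cal O}(y^{-2})$. By (\ref{tail}), $a_m=g_m/\nu$ is bounded, locally uniformly in $m$, and
$$E\,a_m(Y)=s^m\hat g_0(s)/\Lambda(s)>0 .$$
For $\xi=0$ only integers $m$ are needed, and $g_m=g_0^{(m)}$ has the same properties.

Take one set of $q$ observations and write $\tilde x=\sum_lc_l\tilde x_l$, so that $\ell(s(x))=\sum_l c_l\ell(s_l)$. For the log link put $M=1+\max_l|c_l|$, $A=\prod_la_M(Y_l)$ and $B=\prod_la_{M+c_l}(Y_l)$. Then
\begin{equation}\label{free1}
EB/EA=\exp\Big\{\sum_lc_l\ell(s_l)\Big\}.
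\end{equation}
For a power link put $M=1+|\kappa|$, $A=\prod_la_M(Y_l)$ and $B=\sum_lc_l\,a_{M+\kappa}(Y_l)\prod_{l'\ne l}a_M(Y_{l'})$. Then
\begin{equation}\label{free2}
EB/EA=\sum_lc_l\ell(s_l).
\end{equation}
In the model this ratio is $s(x)^\kappa$. Interchange $A$ and $B$ if $\kappa<0$, and multiply the functions obtained from the $k_0$ sets. This gives (\ref{id2}). The bounds follow by compactness.
\end{proof}

Formulae (\ref{free1}) and (\ref{free2}) hold for arbitrary positive $s_l$, whether or not these obey the regression model. We shall use this in Section 5.

\section{The construction of exact residuals}

We prove Theorem \ref{main}(i). The plan is to draw $U_i^*$ from a data-dependent density on $[0,1]$ that has expectation identically one and is concentrated near $U_i$.

Fix $i$ and write $Y$, $U$ and $\gamma$ for its response, true residual and parameter. Cut the other observations into consecutive batches of size $qk_0$. Keep the batches that form groups whose basis matrices have inverses of norm at most $C_1$. The determinants are nonzero polynomials in the covariates, so for large $C_1$ a batch is kept with probability at least $1/2$. The number $J$ of groups kept depends only on the covariates and exceeds $cn$ with probability tending to one. We condition on the covariates, and let $A_j,B_j$, $j=1,\ldots,J$, be the functions of Lemma \ref{ratio} for $x=x_i$.

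Let $I_0$ be a compact interval containing all values $\gamma(x)$ that arise for $\beta\in\B$, and let $I\subset(0,\infty)$ be a compact interval containing $I_0$ in its interior. Choose a smooth function $u(a,b)$ with compact support in $\{a>0,\ b/a\in{\rm int}\,I\}$. We require $0\le a\,u(a,b)\le1$, with $a\,u(a,b)=1$ on a neighbourhood of $\{c_0\le a\le C_0,\ b/a\in I_0\}$. With $\bar A=J^{-1}\sum_jA_j$ and $\bar B=J^{-1}\sum_jB_j$, put
$$u=u(\bar A,\bar B),\quad t=\frac{\bar B}{\bar A},\qquad u_j=u\Big(\bar A-\frac{A_j}J,\bar B-\frac{B_j}J\Big),\quad t_j=\frac{\bar B-B_j/J}{\bar A-A_j/J}.$$
Terms multiplied by a vanishing $u$ or $u_j$ are read as zero. Note that $u_j$ and $t_j$ do not involve group $j$.

Let $\tau=J^{-1/2}$, and let $P_\tau$ be the Cauchy density of scale $\tau$ wrapped modulo one. It satisfies $P_\tau\le C/\tau$ and $|P_\tau'|\le P_\tau/\tau$. Fix $\zeta\in(0,1/10)$ and a smooth $\chi:[0,1]\to[0,1]$ that equals one on $[2\zeta,1-2\zeta]$ and vanishes outside $[\zeta,1-\zeta]$. For $r\in[0,1]$ and $t'\in I$ define
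$$\psi^r_{t'}(y)=\chi(F_{t'}(y))\{P_\tau(r-F_{t'}(y))-m(r)\},\qquad m(r)=\frac{\int_0^1\chi(v)P_\tau(r-v)\,dv}{\int_0^1\chi(v)\,dv}.$$
Then $0\le m\le(1-4\zeta)^{-1}\le1+7\zeta$, $E_{t'}\psi^r_{t'}=0$ and $\int_0^1\psi^r_{t'}\,dr=0$. All these functions vanish outside a compact interval $\Y$ that depends only on $\zeta$ and $I$. With the operators of Lemma \ref{stein}, set
\begin{equation}\label{D}
D(r)=\frac1J\sum_{j=1}^Ju_j\Big\{A_j\,(\psi^r_{t_j}+N_{t_j}\psi^r_{t_j})(Y)+(t_jA_j-B_j)\,(W_{t_j}\psi^r_{t_j})(Y)\Big\}.
\end{equation}

\medskip\noindent\emph{Expectation.} Condition on all groups except the $j$th. By (\ref{id1}) and (\ref{id2}), the expression in braces has mean
$$EA_j\,(\gamma-t_j)\,E(W_{t_j}\psi^r_{t_j})+(t_j-\gamma)\,EA_j\,E(W_{t_j}\psi^r_{t_j})=0.$$
Together with the linearity of the operators, this gives
\begin{equation}\label{null}
E_\beta D(r)=0\ \text{ for all $r$ and all admissible }\beta,\qquad\int_0^1D(r)\,dr=0 .
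\end{equation}

\medskip\noindent\emph{Positivity.} We now bound $D$ for every value of the responses. If $u$ and all the $u_j$ vanish, then $D=0$. Otherwise, for large $J$, we have $\bar A\ge c$, the values $t$ and $t_j$ lie in $I$, and $|t_j-t|+|u_j-u|\le C/J$. The densities are bounded below on $\Y$, and $|\partial F_t(y)/\partial t|\le C$ for all $y$ by the Cauchy--Schwarz inequality. Hence
$$\|\psi_t^r\|_1\le C_\zeta,\qquad\|\psi_t^r\|_\infty\le C/\tau,\qquad\|\psi^r_{t_j}-\psi^r_t\|_1\le C_\zeta/(J\tau).$$
Put $v=F_t(Y)$. A shift of order $1/J\le\tau$ changes $P_\tau$ by a bounded factor, so differentiation in $t$ also gives
$$|\psi^r_{t_j}(Y)-\psi^r_t(Y)|\le C_\zeta(J\tau)^{-1}\{1+\chi(v)P_\tau(r-v)\}.$$

The terms of (\ref{D}) containing $N_{t_j}$ contribute at most $C_\zeta\delta$. In the remaining terms replace $(u_j,t_j)$ by $(u,t)$. The terms containing $W_t$ then sum to $u\,(t\bar A-\bar B)\,W_t\psi^r_t(Y)=0$, and the others sum to $u\bar A\,\psi_t^r(Y)$. Write $\varpi=u\bar A\chi(v)\in[0,1]$ and note that $u\le Cu\bar A$. The preceding bounds and Lemma \ref{stein} give
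$$\big|D(r)-\varpi\{P_\tau(r-v)-m(r)\}\big|\le C_\zeta\delta+C_{\zeta,\delta}J^{-1/2}\{1+\varpi P_\tau(r-v)\}.$$
Choose $\delta$ so that $C_\zeta\delta\le\zeta$, and then $J(\zeta)$ so that $C_{\zeta,\delta}J^{-1/2}\le\zeta$ for $J\ge J(\zeta)$. For such $J$ we have $D(r)\ge(1-\zeta)\varpi P_\tau(r-v)-(1+9\zeta)$, and therefore
\begin{equation}\label{dens}
f^*(r):=1+\frac{D(r)}{1+9\zeta}\ \ge\ (1-10\zeta)\,\varpi\,P_\tau(r-v)\ \ge\ 0 .
\end{equation}

By (\ref{null}) and (\ref{dens}), $f^*$ is a probability density for every sample and $E_\beta f^*(r)=1$. A draw $U_i^*$ from $f^*$ is thus exactly uniform for every admissible $\beta$.

\medskip\noindent\emph{Accuracy.} Let $\beta\in\B$. By Chebyshev's inequality, $(\bar A,\bar B)$ is within ${\cal O}_p(\tau)$ of $(E\bar A,\gamma E\bar A)$. So $u\bar A=1$ with probability tending to one, $t-\gamma={\cal O}_p(\tau)$ and $v-U={\cal O}_p(\tau)$. These bounds are uniform in $\beta$ and $i$ and do not involve $\zeta$. In particular, $u\bar A=1$ and $v\in[2\zeta,1-2\zeta]$ with probability at least $1-4\zeta-o(1)$. On that event (\ref{dens}) gives
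$$P(|U_i^*-v|\le M\tau\mid\text{data})\ge(1-10\zeta)(1-C/M)\qquad\text{whenever }M\tau\le2\zeta.$$
Let $\zeta$ tend to zero with $J$, slowly enough that $J\ge J(\zeta)$ and $\tau\le\zeta^2$. For the finitely many $J$ not covered, take $f^*=1$. Then $U_i^*-U_i={\cal O}_p(n^{-1/2})$, which proves part (i).\hfill$\Box$

\medskip
Disjoint collections of groups may be assigned to different observations. Hence any $k_n=o(n)$ prescribed residuals can be made exactly independent, each with error ${\cal O}_p((k_n/n)^{1/2})$.

\section{Models without exact residuals}

In this section the covariates are fixed, $\kappa=\lambda/(1-\xi)$ for every family, and $\ell(s_j)=x_j^T\beta$. Almost surely the rows $x_j$ are distinct and satisfy no nontrivial linear relation with integer coefficients. These are the only properties of the design that we use.

Let $k(y_1,\ldots,y_n)$ be bounded, with $E_\beta k=0$ for all $\beta$ in an open set $O$ of admissible parameters. Its transform
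$$L(s_1,\ldots,s_n)=\int k(y)\prod_j\nu(y_j)e^{-s_jy_j}\,dy$$
vanishes at $s(\beta)$ for $\beta\in O$. For $\xi=0$ it is entire. For $\xi\ge2$ it is holomorphic where all ${\rm Re}\,s_j>0$, and for $\xi>2$ it is continuous up to the boundary, because $\nu$ is integrable. Analytic continuation forces $L$ to vanish at points outside the model.

\begin{lemma}\label{loop}
Let $\lambda\ne0$. Suppose that $\xi=0$, or that $\xi\ge2$ and $|\kappa|>4$, or that $\xi>2$ and $|\kappa|=4$. Let $L$ be any function with the above analytic properties that vanishes at $s(\beta)$ for $\beta\in O$. Then, for each $\beta\in O$ and each $i$, it also vanishes at the point obtained from $s(\beta)$ by replacing $s_i$ with $s_i'=s_ie^{2\pi\ii/\kappa}$.
\end{lemma}

\begin{proof}
The rows are distinct and have first entry one, so no two are proportional. There is therefore a real $\beta_*$ with $x_i^T\beta_*=0$ and $x_j^T\beta_*\ne0$ for $j\ne i$. For complex $w$ put $\eta_j(w)=x_j^T\{\beta_*+w(\beta-\beta_*)\}$. Then $\eta_i(w)=w\,x_i^T\beta$. The other $\eta_j$ are real affine functions, positive at $w=1$ and nonzero at $w=0$.

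For small $\rho>0$, let $w$ travel along the segment from $1$ to $-\ii\rho$, once anticlockwise around the circle $|w|=\rho$, and back along the segment. Continue $s_j(w)=\eta_j(w)^{1/\kappa}$ along this path.

Let $j\ne i$. On the segment, away from $w=1$, the value $\eta_j(w)$ is a positive constant or is not real. On the circle its argument varies by less than $\pi/2$. Hence $|\arg\eta_j|<3\pi/2$ throughout, and $s_j$ returns to its initial value. The argument of $\eta_i$ stays in $[-\pi/2,2\pi]$ and reaches $2\pi$ only at the end of the path, where $s_i$ has become $s_i'$.

If $|\kappa|\ge4$, all the $s_j(w)$ therefore remain in the open right half-plane, except for $s_i$ at the endpoint when $|\kappa|=4$. If $\xi=0$ no restriction is needed. The function $L(s(w))$ vanishes for real $w$ near one, so it vanishes along the path. When $\xi>2$ and $|\kappa|=4$, its value at the endpoint follows by continuity.
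\end{proof}

\noindent\emph{Proof of Theorem \ref{main}(iii).} Here $L$ is entire. Fix $\beta\in O$ and consider the torus $\{|\sigma_j|=s_j(\beta),\ j=1,\ldots,n\}$.

If $\lambda$ is irrational, rotating one argument of $L$ by $e^{2\pi\ii/\lambda}$ gives, by Lemma \ref{loop}, another entire function that vanishes on the model. Repeating this, we find that $L$ vanishes at $(s_je^{2\pi\ii m_j/\lambda})_j$ for all nonnegative integers $m_j$. These points are dense in the torus.

If $\lambda=0$, the entire function $\beta\mapsto L(e^{x_1^T\beta},\ldots,e^{x_n^T\beta})$ vanishes identically. So $L$ vanishes at $(s_je^{\ii x_j^Ta})_j$ for all $a\in\R^p$. The rows satisfy no integer relation, so these points are dense in the torus by Kronecker's theorem.

In both cases Cauchy's formula gives $L\equiv0$, and so $k=0$ almost everywhere. The remaining claims follow on taking $k=P(U_i^*\le r\mid y)-r$, or a critical function minus $\alpha$.\hfill$\Box$

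\medskip\noindent\emph{Proof of Theorem \ref{main}(ii).} For $\xi=\lambda=0$, part (iii) gives $E|U_i^*-U_i|=1/3$. Every other pair that is not regular satisfies the hypothesis of Lemma \ref{loop} and has $s_i'\ne s_i$. The function $\Xi(y)=e^{(s_i-s_i')y}$ is then nonconstant and integrable under $p_{s_i}$. Applying the lemma to $k=P(U_i^*\le r\mid y)-r$ gives
$$E_\beta[(1\{U_i^*\le r\}-r)\,\Xi(Y_i)]=0\qquad\text{for all }r .$$
Since $\Xi(Y_i)$ is a nonconstant function of $U_i$, there is an $r$ with $E_\beta[(1\{U_i\le r\}-r)\,\Xi(Y_i)]\ne0$. By the integrability of $\Xi(Y_i)$, the two indicators differ with probability at least some $c_1>0$, which depends only on $\xi,\lambda,\phi$ and $\mu_i$. That probability is at most $2a+E|U_i^*-U_i|/a$ for every $a>0$. Taking $a=c_1/4$ gives $E|U_i^*-U_i|\ge c_1^2/8$.\hfill$\Box$

\section{Exact tests based on residuals}

Let $w_i$ denote all the covariates recorded on unit $i$, including $x_i$ and possibly others that do not enter the model. We assume that the $w_i$ are independent and identically distributed, and write $o_i=(w_i,Y_i)$. For $\beta\in\B$ let $h_\beta(o)\in\R^d$ satisfy $E_\beta(h_\beta\mid w)=0$ and $E_\beta h_\beta h_\beta^T=I_d$, and be uncorrelated with the score for $\beta$. Assume that $h_\beta$, multiplied by the square root of the density of $o$, is continuous in $\beta$ as an element of $L^2$. Put
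$$T_n(\beta)=n^{-1/2}\sum_{i=1}^nh_\beta(o_i).$$
Score statistics for omitted covariates or for the link function, and Neyman's smooth statistics computed from fitted residuals, have the form $|T_n(\beta)|^2+o_p(1)$ under the usual conditions.

\begin{theorem}\label{tests}
If $(\xi,\lambda)$ is regular, there is a randomized statistic $T_n^*$ with two properties. Given the covariates, its distribution is exactly $N(0,I_d)$ for every $n$ and every admissible $\beta$. Moreover $T_n^*-T_n(\beta)\to0$ in probability, uniformly in $\beta\in\B$.
\end{theorem}

The test that refers $|T_n^*|^2$ to $\chi^2_d$ thus has exactly its nominal size. Against every contiguous alternative it has the same limiting power as the usual test.

\begin{proof}
Call a bounded function $H(o_1,\ldots,o_m)$ \emph{null} if its conditional mean given the covariates is zero for every admissible parameter.

\medskip\noindent\emph{Step 1: null functions generate all the required directions.} Fix $\beta\in\B$, and let $L_0^2$ be the space of square integrable $g(o)$ with $E(g\mid w)=0$. The projections $\Pi H(o)=\sum_lE(H\mid o_l=o)$ of null functions form a linear subspace of $L_0^2$, since dummy arguments may be added. We claim that its closure contains every element orthogonal to the score for $\beta$.

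It suffices to show that any $g\in L_0^2$ orthogonal to all the projections is a linear combination of the components of the score. A null function stays null when multiplied by a bounded function of the covariates. Hence
\begin{equation}\label{orth}
E\Big\{H\sum_lg(o_l)\ \Big|\ \text{covariates}\Big\}=0\quad\text{almost surely}.
\end{equation}
By truncation, this also holds when the bound on $H$ depends on the covariates.

Take one observation $o_0$ and a group, with $A,B$ from Lemma \ref{ratio} for $x=x_0$, and let $t$ be the value of $\gamma(x_0)$ at our fixed $\beta$. Let $\psi$ be the indicator of a subinterval of $\Y$, minus the multiple of $1_\Y$ that makes $E_t\psi=0$. Put $\tilde\psi=\psi+N_t\psi$. As in Section 3, the function
$$H=A\,\tilde\psi(Y_0)+(tA-B)\,(W_t\psi)(Y_0)$$
is null. Let $S(y)$ be the score for $\gamma$ at $t$. Differentiating (\ref{id1}) gives $E_tW_t\psi=E_t(\tilde\psi S)$. Also $E_t\tilde\psi=E(tA-B)=0$. With all expectations conditional on the covariates, (\ref{orth}) becomes
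\begin{equation}\label{cS}
E\big[\tilde\psi(Y_0)\{g(o_0)-c_*S(Y_0)\}\big]=0,\qquad c_*=\frac{E\{(B-tA)\sum_{l\ge1}g(o_l)\}}{EA}.
\end{equation}
The number $c_*$ does not depend on $\psi$. Let $\delta\to0$, and let $\Y$ and its subinterval range over intervals with rational endpoints. We find that $g(w_0,\cdot)-c_*S$ is constant, and hence zero. So $g(w,y)=\Delta(w)\,\partial\log p_s(y)/\partial\ell$ for some function $\Delta$, and $c_*=\Delta(w_0)\,d\gamma/d\ell$.

It follows from (\ref{cS}) that $c_*$ is also the derivative of $EB/EA$ when each $\ell(s_l)$ in the group moves at rate $\Delta(w_l)$. By (\ref{free1}) and (\ref{free2}), $\Delta(w_0)$ is therefore the average over the $k_0$ sets of $\sum_lc_l\Delta(w_l)$. Fix the covariates of the group, using Fubini's theorem. The $c_l$ are linear in $\tilde x_0$, so $\Delta$ is almost everywhere a linear function of $\tilde x$. When $\tilde x=x$, this says that $g$ is a linear combination of the components of the score.

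There remains the normal model with $K\ge2$. There $\ell$ is the polynomial $Q(z)=(x^T\beta)^K$, and we have shown that $\Delta$ is a polynomial of degree at most $K$. Every $K$th power of an affine function satisfies
\begin{equation}\label{ver}
K\,Q\,\partial_a\partial_bQ-(K-1)\,\partial_aQ\,\partial_bQ=0 .
\end{equation}
At a given point $z$, the value of $Q$ and each of its derivatives is a combination $\sum_lc_l\ell(s_l)$ over a set of $q$ observations. So (\ref{free2}) supplies a bounded function whose mean is that quantity times $EA$. Using two independent sets for the two factors in each product, we obtain a null function whose mean is a positive multiple of the left side of (\ref{ver}). By (\ref{orth}), the derivative of that left side in the direction $\Delta$ vanishes at every rational $z$, and hence everywhere.

Where $x^T\beta>0$, the left side of (\ref{ver}) equals $K^2Q^{2-1/K}\partial_a\partial_b(Q^{1/K})$. Thus $\Delta/(x^T\beta)^{K-1}$ is affine in $z$, and $g$ is again a linear combination of the components of the score. The claim is proved.

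\medskip\noindent\emph{Step 2: blocks.} Let $\epsilon>0$ and $\beta\in\B$. By Step 1 there is an $\R^d$-valued null function $H$ with $E|\Pi H-h_\beta|^2<\epsilon^2$. Let $G$ be $M^{1/2}$ times the average of $H$ over all ordered tuples of distinct observations in a block of size $M$. Then $G$ is null. By the decomposition of Hoeffding (1948), $G-M^{-1/2}\sum_{i\le M}\Pi H(o_i)$ has mean square ${\cal O}(M^{-1})$. For large $M$, therefore,
\begin{equation}\label{block}
E_\beta\Big|G-M^{-1/2}\sum_{i\le M}h_\beta(o_i)\Big|^2<4\epsilon^2 .
\end{equation}
By continuity, (\ref{block}) holds with the same $G$ in a neighbourhood of $\beta$. Finitely many such neighbourhoods cover $\B$.

The maximum likelihood estimate over $\B$ from the first $\lceil\sqrt n\,\rceil$ observations is uniformly consistent. We use it to select one of the finitely many functions $G$, so that (\ref{block}) holds at the true $\beta$ with probability tending to one. Condition on these observations and cut the rest into $J$ blocks, leaving fewer than $M$ unused. This gives independent bounded null vectors $G_1,\ldots,G_J$. Put
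$$\bar G=J^{-1/2}\sum_jG_j,\qquad\Sigma=J^{-1}\sum_jG_jG_j^T .$$
When (\ref{block}) holds, $E|\bar G-T_n(\beta)|^2\le4\epsilon^2+o(1)$ and $\|\Sigma-I_d\|\le C\epsilon+o_p(1)$.

\medskip\noindent\emph{Step 3: an exact normal vector.} Fix $\zeta\in(0,1)$. Take a finite smooth partition of unity $\pi_0,\pi_1,\ldots$ on $\R^d$, in which $\pi_0$ vanishes on the ball of radius $\zeta^{-1/2}$ and the other functions have supports of diameter at most $\zeta$. Let $Z\sim N(0,I_d)$ and $Q_k=E\pi_k(Z)>0$. Following Barbour (1990) and G\"otze (1991), the vector field
$$f_k(a)=\int_0^\infty e^{-r}E\nabla\pi_k\big(e^{-r}a+(1-e^{-2r})^{1/2}Z\big)\,dr$$
solves Stein's equation $a^Tf_k(a)-{\rm div}f_k(a)=\pi_k(a)-Q_k$. It is bounded together with its first two derivatives, and $\sum_kf_k=0$.

Let $u(\Sigma)\in[0,1]$ be smooth, equal to one for $\|\Sigma-I_d\|\le\epsilon'$ and to zero for $\|\Sigma-I_d\|\ge2\epsilon'$. Define
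$$D_k=J^{-1/2}\sum_ju\big(\Sigma-J^{-1}G_jG_j^T\big)\,G_j^Tf_k\big(\bar G-J^{-1/2}G_j\big).$$
In the $j$th term the arguments of $u$ and $f_k$ do not involve block $j$. Hence $D_k$ is null, and $\sum_kD_k=0$. Taylor's formula gives, for every sample,
\begin{align*}
D_k&=u(\Sigma)\big[\bar G^Tf_k(\bar G)-{\rm tr}\{\Sigma\nabla f_k(\bar G)\}\big]+{\cal O}(J^{-1/2})\\
&=u(\Sigma)\{\pi_k(\bar G)-Q_k\}+{\cal O}(\epsilon')+{\cal O}(J^{-1/2}).
\end{align*}
The constant in ${\cal O}(\epsilon')$ depends only on the partition. Choose $\epsilon'$ to make that term at most $\frac12\zeta\min_kQ_k$. Then choose $\epsilon\le\zeta^2$ in Step 2 so that $C\epsilon\le\epsilon'/2$. For all large $n$,
$$Q_k^*:=Q_k+\frac{D_k}{1+\zeta}\ \ge\ \frac{u(\Sigma)\,\pi_k(\bar G)}{1+\zeta}\ \ge\ 0 .$$

Draw an index $k$ with probabilities $Q_k^*$. Then draw $T_n^*$ from the distribution of $Z$ reweighted by $\pi_k/Q_k$. Since $E(Q_k^*\mid\text{covariates})=Q_k$ and $\sum_k\pi_k=1$, the vector $T_n^*$ is exactly $N(0,I_d)$ for every admissible $\beta$.

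If $u(\Sigma)=1$ and $|\bar G|\le\zeta^{-1/2}$, then $|T_n^*-\bar G|\le\zeta$ with conditional probability at least $(1+\zeta)^{-1}$. By Step 2 and Chebyshev's inequality,
$$\limsup_n\ \sup_{\beta\in\B}P_\beta\{|T_n^*-T_n(\beta)|>2\zeta\}\le C\zeta .$$
Let $\zeta$ tend to zero sufficiently slowly with $n$, and take $T_n^*=Z$ for the finitely many $n$ not covered.
\end{proof}

\section{Some special models}

Table 1 applies (\ref{regular}) to the three usual continuous families and five usual links. Six of the fifteen models can be handled by classical means. In five of them the canonical parameter is a polynomial in the covariates, so the model lies in a larger canonical model and sufficiency applies. The gamma model with log link is a transformation model. The other seven positive entries and the two negative entries appear to be new.

\begin{table}[htb]
\caption{Existence of consistent exact residuals. The letters s and i mark the cases covered by sufficiency and by invariance.}
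\begin{center}
\begin{tabular}{lcccc}
\hline
Link & $\lambda$ & Normal & Gamma & Inverse Gaussian\\
\hline
Linear & $1$ & yes (s) & yes & yes\\
Square root & $1/2$ & yes (s) & yes & yes\\
Log & $0$ & no & yes (i) & yes\\
Reciprocal & $-1$ & yes & yes (s) & yes (s)\\
Inverse square & $-2$ & no & yes & yes (s)\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Normal models}
With the inverse square link, the point supplied by Lemma \ref{loop} is real: it replaces $\mu_i$ by $-\mu_i$. An exact residual must remain exact when the sign of one mean is reversed, although no admissible $\beta$ produces such a mean. This prevents it from approaching $U_i$, however large the sample. The argument needs only that the row $x_i$ is not replicated. The result for the log link is more delicate, since it uses the absence of integer relations among the rows, and rounded covariates do not have that property.

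\subsection{Gamma models}
Let $F_\varepsilon$ be the shifted gamma distribution function of the true Pearson residual. For $|\lambda|\le4$, the corrected Pearson residual $F_\varepsilon^{-1}(U_i^*)$ has exactly the distribution of $\varepsilon_i$ and differs from it by ${\cal O}_p(n^{-1/2})$. This is the property that the residual of Cordeiro and Simas (2008) has to order $n^{-1}$. The same transformation applies to regular normal models.

\subsection{Inverse Gaussian models}
Here the distribution of $\varepsilon_i$ depends on $\mu_i$, so $U_i$ is the natural quantity to plot. The log link is regular, in contrast with the normal case. The reason is that the transform $L$ is defined only on a product of half-planes, which leaves no room for the rotations used in Section 4.

\section{Conclusion}

For continuous Tweedie models with power links, condition (\ref{regular}) decides whether the remainder in a corrected residual can be removed. When it holds, each residual can be given exactly its reference distribution while keeping the usual $n^{-1/2}$ accuracy, and the common diagnostic tests can be made exact at no first-order cost in power. When it fails, no consistent residual is exact.

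The positive results assume known precision and fixed $p$, and they use randomization. They are existence theorems, and we have not tuned the constants for small samples. The negative results allow randomization, and they hold also when the precision is unknown. We leave open the positive problem with unknown precision, and whether all $n$ residuals can be made exactly independent and consistent in every regular model.

\section*{Appendix}

We prove Lemma \ref{stein}. Let $f=\psi\nu$ and $s_0=t^{1/\omega}$, so that $E_t\psi=0$ means $\hat f(s_0)=0$. Write
$$\frac1{s^\omega-t}=\frac{c_t}{s-s_0}+\hat e_t(s),\qquad c_t=\frac{s_0^{1-\omega}}{\omega},$$
and define
$$g(y)=c_t\,1_\Y(y)\int_{-\infty}^ye^{s_0(y-y')}f(y')\,dy'+\int_{-\infty}^ye_t(y-y')f(y')\,dy' ,$$
where the function $e_t$ on $(0,\infty)$ is described below. If $\hat f(s_0)=0$, the first integral already vanishes outside $\Y$, and the first term has transform $c_t\hat f(s)/(s-s_0)$. In that case
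\begin{equation}\label{solve}
(s^\omega-t)\,\hat g(s)=\hat f(s)\qquad(s>0).
\end{equation}

\medskip\noindent\emph{The case $\omega=1$.} Here $e_t=0$. Put $W_t\psi=g/\nu$ and $N_t=0$. Dividing (\ref{solve}) by $\Lambda(s)$ gives (\ref{id1}). The bounds hold because $g$ is supported in $\Y$. This covers all the normal models.

\medskip\noindent\emph{The case $1<\omega<4$.} By scaling, $e_t(y)=s_0^{1-\omega}e_1(s_0y)$, where
$$\hat e_1(s)=\frac1{s^\omega-1}-\frac1{\omega(s-1)}.$$
Choose $\vartheta$ with $\pi/2<\vartheta<\min(\pi,2\pi/\omega)$. This is where $\omega<4$ is used. In a sector slightly wider than $|\arg s|\le\vartheta$, the only zero of $s^\omega-1$ is $s=1$. So $\hat e_1$ is holomorphic there, and
$$|\hat e_1(s)|\le C/(1+|s|),\qquad|\hat e_1(s)-\hat e_1(0)|\le C|s| .$$
A function that is holomorphic and ${\cal O}(1/|s|)$ in such a sector is the Laplace transform of its inversion integral (Arendt et al., 2011, Theorem 2.6.1). Thus
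$$e_1(y)=\frac1{2\pi\ii}\int_{\Gamma_\rho}e^{sy}\,\hat e_1(s)\,ds ,$$
where $\Gamma_\rho$ consists of the rays $\arg s=\pm\vartheta$, $|s|\ge\rho$, joined by the arc $|s|=\rho$, $|\arg s|\le\vartheta$. The integral does not depend on $\rho\ge0$.

Taking $\rho=1/y$ shows that $e_1(y)$ and $ye_1'(y)$ are bounded. Now take $\rho=0$. The integrals of $e^{sy}$ and $se^{sy}$ over $\Gamma_0$ vanish, so we may replace $\hat e_1(s)$ by $\hat e_1(s)-\hat e_1(0)$. This shows that $e_1(y)$ and $ye_1'(y)$ are ${\cal O}(y^{-2})$. Consequently
$$|e_t(y)|+|\partial e_t(y)/\partial t|\le C(1+y)^{-2}\qquad(t\in I,\ y>0).$$
For any $\psi$, centred or not, $g$ and $\partial g/\partial t$ vanish to the left of $\Y$ and are bounded by $C\|\psi\|_1(1+y)^{-2}$. By (\ref{tail}) and (\ref{solve}), $W_t\psi=g/\nu$ and $N_t=0$ have the required properties.

\medskip\noindent\emph{The case $\omega=4$.} The family is gamma, with $\nu(y)=y^{\phi-1}$. By partial fractions, $e_t(y)$ is a combination of $e^{-s_0y}$, $\cos s_0y$ and $\sin s_0y$. To the right of $\Y$, therefore, $g$ and its first three derivatives are bounded by $C\|\psi\|_1$. For centred $\psi$ we have $g''''-tg=f$ in the sense of distributions.

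Let $\chi_0$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $T>\max(1,\max\Y)$ put $g_T(y)=\chi_0(y/T)g(y)$, and let $n_T$ be the restriction of $g_T''''-tg_T$ to $[T,2T]$. Since $g''''=tg$ on that interval, every term of $n_T$ contains a derivative of $\chi_0(y/T)$. Hence $|n_T|\le C\|\psi\|_1/T$.

Put $W_t\psi=g_T/\nu$ and $N_t\psi=n_T/\nu$. Then $\|N_t\psi\|_\infty\le CT^{-\phi}\|\psi\|_1$, which is at most $\delta\|\psi\|_1$ for large $T$. The bounds on $W_t$ hold because $g_T$ is supported in $[\min\Y,2T]$. Finally, for centred $\psi$ we have $(s^4-t)\hat g_T=\hat f+\hat n_T$, which is (\ref{id1}).\hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Arendt, W., Batty, C.J.K., Hieber, M. and Neubrander, F. (2011). \emph{Vector-valued Laplace Transforms and Cauchy Problems}, 2nd ed. Birkh\"auser.
\item Barber, R.F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.
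\item Barbour, A.D. (1990). Stein's method for diffusion approximations. \emph{Probab. Theory Related Fields} 84, 297--322.
\item Cordeiro, G.M. (2004). On Pearson's residuals in generalized linear models. \emph{Statist. Probab. Lett.} 66, 213--219.
\item Cordeiro, G.M. and Simas, A.B. (2008). The distribution of Pearson residuals in generalized linear models. arXiv:0809.1856.
\item Cox, D.R. and Snell, E.J. (1968). A general definition of residuals. \emph{J. R. Statist. Soc. B} 30, 248--275.
\item Dunn, P.K. and Smyth, G.K. (1996). Randomized quantile residuals. \emph{J. Comput. Graph. Statist.} 5, 236--244.
\item G\"otze, F. (1991). On the rate of convergence in the multivariate CLT. \emph{Ann. Probab.} 19, 724--739.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item J{\o}rgensen, B. (1987). Exponential dispersion models. \emph{J. R. Statist. Soc. B} 49, 127--162.
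\item Linnik, Yu.V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Loynes, R.M. (1969). On Cox and Snell's general definition of residuals. \emph{J. R. Statist. Soc. B} 31, 103--106.
\item Messig, M.A. and Strawderman, W.E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. \emph{Ann. Statist.} 21, 2149--2157.
\item O'Reilly, F.J. and Quesenberry, C.P. (1973). The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. \emph{Ann. Statist.} 1, 74--83.
\item Peterlin, J. (2026). Exact conditional calibration of residual processes in linear mixed models. arXiv:2611.40832.
\item Rocha, A.V. and Simas, A.B. (2016). Asymptotic adjustments of Pearson residuals in exponential family nonlinear models. arXiv:1607.07925.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp.} 2, 583--602.
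\item Theil, H. (1965). The analysis of disturbances in regression analysis. \emph{J. Amer. Statist. Assoc.} 60, 1067--1079.
\item Wijsman, R.A. (1958). Incomplete sufficient statistics and similar regions. \emph{Ann. Math. Statist.} 29, 1028--1045.
\end{list}

\end{document}
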